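# Trees, Even Graphs, and the Min-Max Relation in Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of uncapacitated facility location is known to be exact on trees (Kolen) and on bipartite graphs whose cycle lengths are all divisible by four (Baïou and Barahona; Chen, Chen and Zang). We show that these two cases generate all others, in the following sense. Fix the matrix of unit transportation costs, in which routes may be forbidden, and let the opening costs, unit production costs, demands and penalties vary. Then the relaxation always has an integral optimal solution if and only if its dual has one whenever the costs are integral. This happens if and only if the matrix is, up to row and column constants, the distance matrix of a digraph obtained by gluing such trees and bipartite graphs at cut vertices. These matrices can be recognized in polynomial time, and the location problem on them has a combinatorial polynomial-time algorithm. We also characterize, by one family of forbidden subgraphs, the digraphs whose distance matrices have this property for all nonnegative arc lengths.

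## 1 Introduction

Let $F$ be a set of facilities and $C$ a set of customers. In the standard model of uncapacitated facility location [8], facility $u$ costs $f_u\ge 0$ to open and produces at unit cost $a_u$, customer $v$ has demand $d_v\ge 0$, and shipping one unit from $u$ to $v$ costs $t_{uv}$. Serving $v$ from $u$ therefore costs
$$c_{uv}=d_v(a_u+t_{uv}).$$
A customer may also be left unserved at a penalty $p_v$. All data are rational, except that $t_{uv}=\infty$ marks a forbidden route. We write $G(t)$ for the bipartite graph on $F\cup C$ with edge set $E=\{uv:t_{uv}<\infty\}$.

The matrix $t$ describes the geography and will be fixed. A choice of $(f,a,d,p)$ is an *instance on $t$*. Its linear programming relaxation is

$$
\begin{aligned}
\text{(PP)}\quad\text{Minimize }&\sum_{uv\in E}c_{uv}x_{uv}+\sum_{u\in F}f_uy_u+\sum_{v\in C}p_vz_v\\
\text{subject to }&\sum_{u:\,uv\in E}x_{uv}+z_v=1&&\forall v\in C,\\
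&x_{uv}\le y_u&&\forall uv\in E,\\
&x,y,z\ge 0 .
\end{aligned}
$$

Deleting the variables $z_v$ gives the relaxation (UP) of the problem in which every customer must be served. We call $t$ *exact* if (PP) has an integral optimal solution for every instance on $t$.

Two quite different reasons for integrality are known. The first is parity. Call a bipartite graph *even* if all its cycle lengths are divisible by four. Let $F^*$ be the set of facilities that are the only neighbor of some customer.

**Theorem 1.1** [1, 4] *Suppose every customer has a neighbor. The polyhedron of (UP) is integral if and only if its linear system is totally dual integral, if and only if $G(t)-F^*$ is even.*

Baïou and Barahona [1] proved the integrality. Chen, Chen and Zang [4] added total dual integrality and a combinatorial algorithm. The second reason is geometry.

**Theorem 1.2** [14] *If $t$ is given by the distances in a tree, then (UP) has an integral optimal solution.*

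Related results are due to Tamir [17] and, for lot sizing, to Krarup and Bilde [15]. Theorem 1.1 permits any costs but needs a very sparse graph. Theorem 1.2 permits all routes but needs special costs. Our purpose is to determine all exact matrices.

A *cycle* of a digraph is a cycle of its underlying undirected graph. A vertex of a cycle is a *source* if both cycle arcs at it leave it, a *sink* if both enter it, and *mixed* otherwise. Call a digraph *totally even* if each cycle with at least three vertices has no mixed vertex and has length divisible by four. Equivalently, each block either has at most two vertices or is an even bipartite graph directed from one side to the other. A tree with each edge replaced by one arc, or by two opposite arcs, is totally even.

A digraph with nonnegative arc lengths, having $F\cup C$ among its vertices, *represents* $t$ if there are rational numbers $\lambda_u,\mu_v$ such that
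$$t_{uv}=\operatorname{dist}(u,v)+\lambda_u+\mu_v\qquad\forall u\in F,\ v\in C.$$
Finally, the dual of (PP) is

$$
\begin{aligned}
\text{(PD)}\quad\text{Maximize }&\sum_{v\in C}\alpha_v\\
\text{subject to }&\alpha_v-\beta_{uv}\le c_{uv},\quad \beta_{uv}\ge0&&\forall uv\in E,\\
&\sum_{v:\,uv\in E}\beta_{uv}\le f_u&&\forall u\in F,\\
&\alpha_v\le p_v&&\forall v\in C,
\end{aligned}
$$

and the dual (UD) of (UP) is obtained by omitting the last line.

**Theorem 1.3** *For every matrix $t$, the following statements are equivalent:*

(i) *$t$ is represented by a totally even digraph;*

(ii) *$t$ is exact; and*

(iii) *(PD) has an integral optimal solution for every instance on $t$ in which $f$, $c$ and $p$ are integral.*

*Moreover, these statements can be tested in polynomial time. When they hold, an integral optimal solution to (PP) can be found by a combinatorial polynomial-time algorithm.*

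The freedom to vary production costs is essential here. Without it, matrices with entries $0$ and $\infty$ would already bring in all balanced matrices.

If no route is forbidden, we obtain a converse to Kolen's theorem. A *diagonal sum* of a square matrix is a sum of entries, one from each row and each column.

**Corollary 1.4** *A matrix with finite entries is exact if and only if it is represented by an undirected tree, if and only if the largest diagonal sum of each $3\times3$ submatrix is attained at least twice. A finite metric space, with a facility and a customer at each point, has an exact distance matrix if and only if it embeds isometrically in a tree.*

Statement (iii) has an economic meaning (see [4, 12]). Think of $\alpha_v$ as the price charged to $v$. Call the prices *stable* if no customer pays more than its penalty, and no set $S$ of neighbors of a facility $u$ pays more than $f_u+\sum_{v\in S}c_{uv}$ in total. These are precisely the vectors $\alpha$ that extend to feasible solutions of (PD).

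**Corollary 1.5** *The minimum cost of an integral solution equals the maximum total of integral stable prices, for all instances on $t$ with $f,c,p$ integral, if and only if $t$ is represented by a totally even digraph.*

When service is compulsory, the facilities in $F^*$ must be opened. Let $t^*$ be obtained from $t$ by deleting their rows.

**Theorem 1.6** *Suppose every customer has a neighbor in $G(t)$. Then the following statements are equivalent:*

(i) *$t^*$ is represented by a totally even digraph;*

(ii) *(UP) has an integral optimal solution for every instance on $t$; and*

(iii) *(UD) has an integral optimal solution for every instance on $t$ with $f$ and $c$ integral.*

*When they hold, an integral optimal solution to (UP) can be found by a combinatorial polynomial-time algorithm.*

Theorem 1.1 fixes a graph and lets the costs vary. We also answer this question for arbitrary networks. Let $N$ be a digraph and let $F,C$ be sets of its vertices, possibly overlapping. Given a cycle $Q$, a *feeder* at $z\in V(Q)$ is a directed path from $F$ to $z$, and an *outlet* at $z$ is a directed path from $z$ to $C$. Both must meet $Q$ only in $z$, and both may consist of $z$ alone. A *sun* consists of

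- a cycle $Q$, with a feeder at each source and an outlet at each sink; and
- zero or more disjoint *relays*, each being a directed subpath of $Q$ (possibly one vertex) with only mixed vertices, together with a feeder at its first vertex and an outlet at its last.

All feeders and outlets must be vertex-disjoint, except that the two belonging to one relay may meet. The sun is *odd* if the number of sources plus the number of relays is odd and at least three. This count parallels the count of sources and mixed vertices in [1].

**Theorem 1.7** *The $F\times C$ distance matrix of $N$ is exact for all nonnegative arc lengths if and only if $N$ contains no odd sun.*

If all arcs go from $F$ to a disjoint set $C$, the odd suns are the cycles of length $6,10,14,\dots$, as in Theorem 1.1. We do not determine the complexity of detecting an odd sun in a general digraph.

Several ingredients are borrowed. The reformulation of location problems as covering problems is classical [7, 14, 17]. The $3\times3$ condition in Corollary 1.4 says that $t$ has tropical rank at most two, and the link between that condition and trees is known [10, 16]. We include a short proof using the normalization from [10]. The use of Yannakakis' algorithm and the treatment of $F^*$ follow [4]. The main new step is the decomposition in Lemma 2.7.

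## 2 Proofs

A *hole* of order $k\ge3$ in a $0$–$1$ matrix is a $k\times k$ submatrix that is the edge-vertex incidence matrix of a cycle. A matrix is *balanced* if it has no hole of odd order, and *totally balanced* if it has no hole. For $f,w\ge0$, consider the dual pair
$$\min\{f^Ty+w^Ts: My+s\ge\mathbf 1,\ y,s\ge0\}=\max\{\mathbf 1^T\eta: M^T\eta\le f,\ 0\le\eta\le w\}.\tag{2.1}$$

**Theorem 2.1** [2, 11, 13] *If $M$ is balanced, then the minimum in (2.1) has an integral optimal solution, and so does the maximum when $f,w$ are integral. If $M$ is totally balanced, then a greedy algorithm finds an integral optimal solution to the minimum in polynomial time.*

A *1-join* of a connected graph is a partition $(X_1,X_2)$ of its vertices, with $|X_1|,|X_2|\ge2$, such that the edges between the two sides are exactly the pairs in $A\times B$ for some $A\subseteq X_1$ and $B\subseteq X_2$.

**Theorem 2.2** [6] (see also [5]) *Let $G$ be a connected bipartite graph with no chordless cycle of length $2 \pmod 4$ and no cycle with exactly one chord. Then $G$ is even or has a 1-join.*

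A $(0,\pm1)$ matrix is *restricted totally unimodular* (RTUM) if, in the bipartite graph of its nonzero entries, the entries along every cycle sum to $0 \pmod 4$.

**Theorem 2.3** [18] (see also [4]) *RTUM matrices can be recognized in polynomial time. Zero-one programs with RTUM constraint matrices can be solved by a combinatorial polynomial-time algorithm.*

Given $a\in\mathbb Q^F$, we say that $u$ *beats* $u'$ at $v$ if $a_u+t_{uv}<a_{u'}+t_{u'v}$. A cycle $Q$ of $G(t)$ of length at least six is a *ring* if there is a vector $a$, its *witness*, such that for every chord $uv$ of $Q$ with $v\in C$, both neighbors of $v$ on $Q$ beat $u$ at $v$. A ring is *odd* if it contains an odd number of facilities.

Every chordless cycle of length at least six is a ring. Adding constants to rows or columns does not change the rings, and a ring of a submatrix is a ring of $t$. We shall often use the following observation.

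(2.2) If $t_{uv}+t_{u'v'}<t_{uv'}+t_{u'v}<\infty$, then $a_u,a_{u'}$ can be chosen so that $u$ beats $u'$ at $v$ and $u'$ beats $u$ at $v'$.

**Lemma 2.4** *If $t$ has no odd ring, then statements (ii) and (iii) of Theorem 1.3 hold. Otherwise some instance with $f,c,p$ integral has a nonintegral optimal value, so both fail.*

**Proof.** Suppose there is no odd ring, and fix an instance. For each customer $v$, let $r_{v0}<\dots<r_{vm}=p_v$ be the distinct numbers among $p_v$ and those $c_{uv}$ smaller than $p_v$. For $0\le j<m$, put
$$B_{vj}=\{u: uv\in E,\ c_{uv}\le r_{vj}\},\qquad w_{vj}=r_{v,j+1}-r_{vj}.$$
For fixed $y\ge 0$, it is optimal to use the cheapest facilities first. The cost of $v$ is then
$$r_{v0}+\sum_jw_{vj}\max\{0,\,1-y(B_{vj})\}.$$
So, up to the constant $\sum_v r_{v0}$, (PP) is the minimum in (2.1), where the rows of $M$ are the incidence vectors of the sets $B_{vj}$.

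Each $B_{vj}$ has the form $\{u:a_u+t_{uv}\le\theta\}$. The sets of one customer are nested, so the rows of a hole belong to distinct customers. Hence a hole of order $k$ yields a ring with $k$ facilities. Thus $M$ is balanced, and Theorem 2.1 gives (ii).

If $f,c,p$ are integral, take an integral optimal $\eta$ and put
$$\alpha_v=r_{v0}+\sum_j\eta_{vj},\qquad \beta_{uv}=\sum_{j:\,u\in B_{vj}}\eta_{vj}.$$
From $\eta\le w$ we get $\alpha_v\le p_v$ and $\alpha_v-\beta_{uv}\le c_{uv}$. From $M^T\eta\le f$ we get $\sum_v\beta_{uv}\le f_u$. The objective value equals the optimum of (PP), which proves (iii).

Now let $Q$ be an odd ring with $k$ facilities and witness $a$. We may assume $a\ge0$. Give each facility outside $Q$ opening cost zero and a very large production cost. Give each customer outside $Q$ zero demand and zero penalty. Give the customers of $Q$ a very large integral penalty, and a common positive demand that makes $c$ integral.

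For a customer $v$ of $Q$, name its neighbors on $Q$ as $b(v)$ and $b'(v)$, so that $\gamma_v=c_{b'(v)v}$ and $\delta_v=\gamma_v-c_{b(v)v}\ge0$. Every other choice for $v$ costs at least $\gamma_v+1$. For each facility $u$ of $Q$, set $f_u=1+\sum_{v:\,b(v)=u}\delta_v$.

In any feasible solution, the cost of a customer $v$ of $Q$ is at least
$$\gamma_v-\delta_vx_{b(v)v}+\tfrac12\big(1-x_{b(v)v}-x_{b'(v)v}\big)\ \ge\ \gamma_v-\delta_vy_{b(v)}+\tfrac12\big(1-y_{b(v)}-y_{b'(v)}\big).$$
Adding the opening costs gives the lower bound $\sum_v\gamma_v+k/2$. It is attained by putting $\frac12$ on the facilities and edges of $Q$, and it is not an integer. ∎

**Lemma 2.5** *If $t$ has no odd ring, then no ring has a chord.*

**Proof.** Suppose a ring $Q$ with $k$ facilities has a chord at a customer $v$. Perturb its witness so that there are no ties among the neighbors of $v$. Let $uv$ be the chord at $v$ with $a_u+t_{uv}$ smallest. It divides $Q$ into two cycles with $k_1,k_2\ge2$ facilities, where $k_1+k_2=k+1$. As $k$ is even, one of $k_1,k_2$ is odd. The corresponding cycle is a ring with the same witness, a contradiction. ∎

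**Lemma 2.6** *Let $t$ have finite entries. If $t$ has no odd ring, then the largest diagonal sum of each $3\times3$ submatrix is attained at least twice. If the latter condition holds, then $t$ is represented by an undirected tree.*

**Proof.** Suppose $t_{11}+t_{22}+t_{33}$ is the unique largest diagonal sum of a submatrix. Consider the difference constraints $a_j-a_i<t_{ii}-t_{ji}$ for $i\ne j$. Their right-hand sides have a positive sum around every cycle of indices, so they have a solution. At customer $i$, facility $i$ is then beaten by both others. So the six off-diagonal entries form an odd ring.

For the second assertion, add constants to the rows so that some column $v_0$ is zero. Then add constants to the columns so that each has maximum zero. Put $g=-t\ge0$. For $\theta>0$, let $\Gamma_\theta$ be the graph on $F\cup C$ with edges $\{uv:g_{uv}\ge\theta\}$.

Every component of $\Gamma_\theta$ is complete bipartite. Otherwise there are $u,u',v,v'$ with
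$$g_{uv},\ g_{uv'},\ g_{u'v}\ \ge\ \theta\ >\ g_{u'v'}.$$
Choose $u''$ with $g_{u''v}=0$. In rows $u,u',u''$ and columns $v_0,v,v'$, the diagonal sum $g_{uv_0}+g_{u'v'}+g_{u''v}$ is less than $\theta$, while the other five are at least $\theta$. This contradicts the hypothesis.

The components of $\Gamma_\theta$ become finer as $\theta$ grows. They therefore define a rooted tree with leaves $F\cup C$, all at some depth $\Theta>\max g$, in which the paths from the root to $u\in F$ and to $v\in C$ part at depth $g_{uv}$. After halving all lengths, we have $\operatorname{dist}(u,v)=\Theta+t_{uv}$. ∎

In a 1-join of $G(t)$ we name the sides so that $A\subseteq F$ and $B\subseteq C$. We call it a *split* of $t$ if
$$t_{uv}+t_{u'v'}=t_{uv'}+t_{u'v}\tag{2.3}$$
for all $u,u'\in A$ and $v,v'\in B$.

**Lemma 2.7** *Suppose $t$ has no odd ring and $G=G(t)$ is connected. Then $G$ is complete bipartite, or $G$ is even, or $t$ has a split.*

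**Proof.** Assume that $G$ is not complete bipartite and $t$ has no split. We shall show that $G$ is even. By Lemma 2.5, any ring with a chord gives a contradiction.

(1) No cycle of $G$ has exactly one chord.

If $uv$ were the only chord of a cycle, a very large $a_u$ would make the cycle a ring.

(2) Let $uvu'v'$ be a 4-cycle with $u,u'\in F$. Let $P$ be a $u$–$u'$ path and $P'$ a disjoint $v$–$v'$ path. If $V(P)\cup V(P')$ induces no edges besides those of $P$, $P'$ and the 4-cycle, then (2.3) holds.

Otherwise, exchanging $v$ and $v'$ if necessary, the left side of (2.3) is the smaller. The cycle formed by $P$, $P'$, $uv$ and $u'v'$ has exactly the chords $uv'$ and $u'v$. Choose $a_u,a_{u'}$ by (2.2), and make all other entries of $a$ much smaller. Then this cycle is a ring with chords.

(3) Every 1-join of $G$ satisfies $X_1=A$ or $X_2=B$.

We first show that a 1-join is a split if $A$ lies in one component of $G[X_1]$ and $B$ lies in one component of $G[X_2]$. Call two vertices of $A$ *linked* if they are joined by an induced path of $G[X_1]$ with no interior vertex in $A$. Define linked pairs in $B$ likewise. By (2), equation (2.3) holds whenever both pairs are linked. Any two vertices of $A$, or of $B$, are connected by a sequence of linked pairs. Adding the equations along these sequences gives (2.3) in general.

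Now suppose $X_1\ne A$. Every component of $G[X_1]$ meets $A$, so some component $K$ has at least two vertices. Then $K$ and its complement form a 1-join, with edges $(A\cap K)\times B$ between them. This is not a split, so $B$ does not lie in one component of $G-K$. In particular $A\subseteq K$. Thus $G[X_1]$ is connected and $G[X_2]$ is not. If also $X_2\neq B$, the same argument shows that $G[X_2]$ is connected. This proves (3).

Call two vertices *twins* if they have the same neighbors. Let $G_0$ be induced by one vertex from each class of twins. Up to isomorphism, $G_0$ does not depend on the representatives, so we may choose them as convenient. It is connected, has no twins, and has at least four vertices.

(4) $G_0$ is 2-connected and even. It has no 4-cycle, and none of its cycles has a chord.

A 1-join of $G_0$ would extend to one of $G$. By (3), one side would then consist of twins, which is impossible in $G_0$. So $G_0$ has no 1-join. A connected graph with at least four vertices and a cut vertex has a 1-join, so $G_0$ is 2-connected. By (1), the absence of odd rings, and Theorem 2.2, $G_0$ is even.

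Three odd numbers cannot have all their pairwise sums divisible by four. Hence no facility and customer are joined by three internally disjoint paths in $G_0$. In particular, cycles have no chords.

Suppose $uvu'v'$ is a 4-cycle of $G_0$. As there are no twins, we may assume that $u$ and $v$ each have a neighbor outside it. By 2-connectivity, there are paths $P$ from $u$ and $P'$ from $v$ that leave the 4-cycle and first return to it at another vertex. No such path can join a facility to a customer. So $P$ ends at $u'$, $P'$ ends at $v'$, and the two are disjoint. But then $uv$, $uPu'v$ and $uv'P'v$ are three internally disjoint paths. This proves (4).

Observe that the rows, or columns, of two twins never differ by a constant. Otherwise those two vertices would form one side of a split.

(5) A vertex of $G_0$ that has a twin in $G$ has degree two in $G_0$.

Suppose $q$ has a twin $q'$ and has degree at least three in $G_0$. In this proof we write the indices of $t$ in either order. By the observation, we can choose the representatives so that $q$ has distinct neighbors $r_1,r_2,r_3$ in $G_0$ with
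$$t_{qr_1}+t_{q'r_2}<t_{qr_2}+t_{q'r_1}.$$
Let $P$ be an $r_2$–$r_1$ path in $G_0-q$. By (4), $P$ is induced and contains no other neighbor of $q$. Consider the cycle
$$Q=r_1\,q\,r_3\,q'\,r_2\,P\,r_1 .$$
Its chords are $qr_2$, $q'r_1$, and possibly some edges from $r_3$ to $P$. As $G_0$ has no 4-cycle, a neighbor of $r_3$ on $P$ is adjacent to neither $r_1$ nor $r_2$.

If $q$ is a facility, use (2.2) to let $q$ beat $q'$ at $r_1$ and $q'$ beat $q$ at $r_2$. Make $a$ very small at the neighbors of $r_1,r_2$ on $P$, and very large at the other facilities of $P$.

If $q$ is a customer, use (2.2) to let $r_1$ beat $r_2$ at $q$ and $r_2$ beat $r_1$ at $q'$. Make $a_{r_3}$ much smaller than these two entries, and make $a$ much smaller still at the interior facilities of $P$.

In both cases $Q$ is a ring with chords. This proves (5).

(6) No two adjacent vertices of $G_0$ both have twins in $G$.

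Suppose a facility $u$ and an adjacent customer $v$ have twins $u'$ and $v'$. By (5), in $G_0$ the vertex $u$ has just one further neighbor $q$, and $v$ has just one further neighbor $r$. By (4), $q$ and $r$ are nonadjacent. Applying (2) to the paths $uqu'$ and $vrv'$ shows that (2.3) holds throughout the twin classes of $u$ and $v$. After adding constants to rows and columns, we may assume that $t$ is zero between these two classes.

By the observation, we can now choose $q$ and $r$ within their classes, and name the twins, so that
$$t_{uq}<t_{u'q},\qquad t_{rv}<t_{rv'}.$$
A cycle of $G_0$ through $uv$ has the form $q\,u\,v\,r\,P\,q$. The cycle
$$Q=q\,u\,v'\,u'\,v\,r\,P\,q$$
has exactly the chords $u'q$, $uv$ and $rv'$. Take
$$a_u=0,\qquad t_{uq}-t_{u'q}<a_{u'}<0,\qquad -t_{rv'}<a_r<-t_{rv},$$
and make all other entries of $a$ very small. Then both neighbors of $q$ on $Q$ beat $u'$ at $q$. Also $u$ and $u'$ beat $r$ at $v'$, while $u'$ and $r$ beat $u$ at $v$. So $Q$ is a ring with chords, which proves (6).

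By (5) and (6), every vertex with a twin has degree two in $G$. Hence a cycle of $G$ containing two twins has length four. Any other cycle corresponds to a cycle of $G_0$. By (4), $G$ is even. ∎

**Lemma 2.8** *A digraph $N$ contains an odd sun if and only if its $F\times C$ distance matrix has an odd ring for some nonnegative arc lengths.*

**Proof.** Suppose $N$ contains an odd sun. Call its sources, sinks and relays *stations*. The facility of a station is the first vertex of its feeder, and its customer is the last vertex of its outlet. Consecutive stations are joined by directed *segments* of the cycle. Give length 1 to the first arc of each segment, length 0 to the other arcs of the sun, and length 2 to all remaining arcs.

Group each station with its feeder, its outlet and the interiors of its incoming segments. These groups are disjoint, and every arc of length 0 stays inside one group. So the distance from the facility of a station $S$ to the customer of a station $S'$ is at most 1 exactly when $S=S'$ or a segment goes from $S$ to $S'$. These pairs form an odd ring with witness $a=0$.

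Conversely, let $R$ be an odd ring with $k$ facilities and witness $a$. After a small perturbation, lengths are positive and shortest paths are unique. For $uv\in E(R)$, let $P_{uv}$ be the shortest $u$–$v$ path. Put $\rho_u(z)=a_u+\operatorname{dist}(u,z)$.

(1) If $z\in P_{uv}$ and $u'$ is a facility of $R$ with $u'v\notin E(R)$, then $\rho_u(z)<\rho_{u'}(z)$.

Otherwise $u$ would not beat $u'$ at $v$. Applying (1) twice gives:

(2) The paths of two edges at cyclic distance at least three on $R$ are disjoint.

Call an edge of $R$ *bypassed* if the paths of its two neighboring edges meet. Discard a maximal matching of bypassed edges. At least three edges remain. By (2) and maximality, two remaining paths meet if and only if they are consecutive in the inherited cyclic order. So each remaining path $P_{uv}$ meets just two others: a path $P^-$ on the side of $u$ and a path $P^+$ on the side of $v$.

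(3) Along $P_{uv}$, all vertices of $P^-$ come strictly before all vertices of $P^+$.

Let $u^-,v^-,u,v,u^+,v^+$ be consecutive on $R$. Then $P^-$ is $P_{uv^-}$ or $P_{u^-v^-}$, and $P^+$ is $P_{u^+v}$ or $P_{u^+v^+}$. Suppose $z^+\in P^+$ occurs on $P_{uv}$ no later than $z^-\in P^-$.

If $P^-=P_{uv^-}$, uniqueness of shortest paths gives $z^+\in P^-$. If $P^+=P_{u^+v}$, it gives $z^-\in P^+$. In either case $P^-$ meets $P^+$, so by (2) both equalities hold. Then $uv$ is bypassed and neither neighboring edge was discarded, contrary to maximality.

In the remaining case, (1) gives $\rho_{u^+}(z^+)<\rho_u(z^+)$. This inequality persists along $P_{uv}$ up to $z^-$. Two more applications of (1) yield
$$\rho_{u^+}(z^-)<\rho_u(z^-)<\rho_{u^-}(z^-)<\rho_{u^+}(z^-),$$
which is absurd. This proves (3).

We now form one station from each pair of consecutive remaining paths.

- Two paths from the same facility share exactly an initial subpath. Take it as a feeder, and its last vertex as a source.
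- Two paths to the same customer share exactly a final subpath. Take it as an outlet, and its first vertex as a sink.
- Let $P=P_{uv}$ and $P'=P_{u'v'}$, where $u'v$ was discarded. Let $z$ be the first vertex of $P$ that lies on $P'$, and let $z'$ be the last vertex of $P$ that lies on $P'[z,v']$. Take the relay $P'[z,z']$, with feeder $P'[u',z]$ and outlet $P[z',v]$.

By (3), each remaining path contains a segment with at least one arc from its first station to its second, and parts belonging to different stations are disjoint. In the third case, $P[u,z]$ meets $P'$ only in $z$, and the outlet meets $P'[z,v']$ only in $z'$. Hence the stations and segments form a cycle, and together with the feeders and outlets they form a sun.

Each facility of $R$ gives a source if both its edges remain, and a relay otherwise. So the sun has $k$ sources and relays in total, and is odd. ∎

We can now prove the results stated in the introduction.

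**Proof of Theorem 1.3.** By Lemma 2.4, each of (ii) and (iii) is equivalent to the absence of odd rings. A totally even digraph has no odd sun, so by Lemma 2.8, (i) excludes odd rings.

Suppose $t$ has no odd ring. We prove (i) by induction on $|F|+|C|$, and may assume that $G=G(t)$ is connected. If $G$ is even, direct its edges from $F$ to $C$, and use $t$ plus a large constant as lengths. If $G$ is complete bipartite, apply Lemma 2.6 and replace each tree edge by two opposite arcs.

Otherwise Lemma 2.7 gives a split $(X_1,X_2)$. Choose $u_0\in A$ and $v_0\in B$. For all facilities $u\in X_1$ and customers $v\in X_2$, we have
$$t_{uv}=t_{uv_0}+t_{u_0v}-t_{u_0v_0},\tag{2.4}$$
including the cases where both sides are infinite. The *parts* of the split are the submatrices on $X_1\cup\{v_0\}$ and on $X_2\cup\{u_0\}$. We call $v_0$ and $u_0$, respectively, their *markers*.

By induction, both parts are represented by totally even digraphs. Take disjoint copies of these, and add an arc of length zero from the first marker to the second. This arc is a bridge, so the result is totally even. By (2.4), it represents $t$ except for a constant error on $A\times B$. We remove the error by adding a suitable constant to all $\mu_v$ of the second part and subtracting it from all $\lambda_u$ of that part. This proves (i).

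*Recognition.* Splits can be found as in Cunningham's method [9]. Fix an edge $u_0v_0$. A partition with $u_0\in X_1$, $v_0\in X_2$ and $|X_1|,|X_2|\ge 2$ is a split exactly when $X_1$ is closed under two rules:

- if a facility $u$ is in $X_1$ and (2.4) fails for $u,v$, then $v\in X_1$;
- if a customer is in $X_1$, then so are all its neighbors.

So it suffices to compute the closure of $\{u_0,q\}$ for every edge $u_0v_0$ and every other vertex $q$.

By what we have proved, $t$ is exact if and only if both parts of a split are exact. Repeated splitting gives at most $|F|+|C|$ connected matrices without splits. Each is exact if and only if its graph is even, or it is finite and satisfies the $3\times3$ condition. Evenness is tested by Theorem 2.3.

*Optimization.* We solve a more general problem on an exact matrix. Each facility has a list of *options* $(a,f)$ with $f\ge0$, of which at most one is chosen, at cost $f$. A chosen option at $u$ offers the value $a+t_{uv}$ to $v$. Customer $v$ pays $h_v(\xi)$, where $\xi$ is the smallest value offered to it, or $\infty$ if there is none. The functions $h_v$ are finite and nondecreasing, and are tabulated at the values that can occur. Our original problem has one option per facility, with $h_v(\xi)=\min\{d_v\xi,p_v\}$ and $h_v(\infty)=p_v$. Again we may assume that $G$ is connected and has an edge.

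**Case 1.** $G$ is complete bipartite.

Treat each option as a separate facility; choosing several options at one facility is never better than choosing one. The enlarged matrix is still represented by a tree. It has no ring, by Lemma 2.5, because every cycle of length at least six has a chord. So the construction in Lemma 2.4, with service costs $h_v(a+t_{uv})$ and penalties $h_v(\infty)$, gives a totally balanced matrix. Apply Theorem 2.1.

**Case 2.** $G$ is even.

Order the options of $u$ as $(a_{uj},f_{uj})$, $1\le j\le m_u$, with $a_{uj}$ nondecreasing. Put $a_{u,m_u+1}=\infty$, $f_{u,m_u+1}=0$ and $h_{uvj}=h_v(a_{uj}+t_{uv})$. Let $y_{uj}=1$ mean that one of the first $j$ options is chosen. The problem is the zero-one program

$$
\begin{aligned}
\text{Minimize }&\sum_{u,j}(f_{uj}-f_{u,j+1})y_{uj}+\sum_{uv\in E}\Big(h_{uv1}x_{uv}+\sum_j(h_{uv,j+1}-h_{uvj})s_{uvj}\Big)\\
\text{subject to }&\sum_{u:\,uv\in E}x_{uv}=1,\qquad y_{uj}-y_{u,j+1}\le0\ \ (j<m_u),\qquad x_{uv}-y_{uj}-s_{uvj}\le0 .
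\end{aligned}
$$

Here a customer assigned to a closed facility pays $h_v(\infty)$.

The constraint matrix is RTUM. To see this, consider a cycle in its graph. It avoids the columns $s_{uvj}$, each of which has one nonzero entry. So each equation on the cycle contributes 2 to the sum of the entries, and each inequality contributes 0. Between consecutive equations, the cycle stays among the variables of one facility. If it uses $r$ equations, it therefore gives a closed walk in $G$ with $2r$ distinct edges. This walk decomposes into cycles, so $2r\equiv0\pmod4$. Apply Theorem 2.3.

**Case 3.** $t$ has a split.

If one of its parts has a split, then by (2.4) the side avoiding the marker is also a side of a split of $t$, and it is smaller. Repeating this, we find a split one of whose parts has no split. That part is connected, so it falls under Case 1 or Case 2. Let $\Xi$ consist of $\infty$ and the values $a+t_{uv_0}$ over all options of facilities $u\in A$. By (2.4), the two sides interact only through the smallest value in $\Xi$ that $X_1$ offers.

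Suppose this part is $X_1\cup\{v_0\}$. For $\xi\in\Xi$, let $\varphi(\xi)$ be the least cost on $X_1$ subject to offering $v_0$ a value at most $\xi$. We compute it by taking $h_{v_0}$ to be zero up to $\xi$ and very large beyond $\xi$. Then replace $X_1$ by the single facility $u_0$ with options
$$\big(\xi-t_{u_0v_0},\ \varphi(\xi)-\varphi(\infty)\big),\qquad \xi\in\Xi\setminus\{\infty\}.$$
Since the functions $h_v$ are nondecreasing, this lowers the optimum by exactly $\varphi(\infty)$.

Suppose this part is $X_2\cup\{u_0\}$. For $\xi\in\Xi$, let $\psi(\xi)$ be its optimum when $u_0$ has the single option $(\xi-t_{u_0v_0},0)$, or no option if $\xi=\infty$. The function $\psi$ is nondecreasing. Replacing $X_2$ by the single customer $v_0$, with $h_{v_0}=\psi$, preserves the optimum.

Each replacement removes a vertex. It does not increase the total number of options, and it needs no new table entries for the other customers. So there are at most $|F|+|C|$ replacements, each solving at most $|F|+1$ problems of Case 1 or Case 2. Undoing them gives an optimal solution. By (ii), it is optimal for (PP). ∎

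**Proof of Corollaries 1.4 and 1.5.** Corollary 1.5 follows from Theorem 1.3 and weak duality. The first assertion of Corollary 1.4 follows from Theorem 1.3 and Lemmas 2.4 and 2.6. In particular, tree metrics are exact.

If a metric $t$ does not embed in a tree, then by the four-point theorem [3] there are distinct points with
$$t_{12}+t_{34}>\max\{t_{13}+t_{24},\ t_{14}+t_{23}\}.$$
In rows $1,2,3$ and columns $1,2,4$, the diagonal sum $2t_{12}+t_{34}$ exceeds $t_{34}$, $t_{12}+t_{13}+t_{24}$ and $t_{12}+t_{14}+t_{23}$. By the triangle inequality, the last two are at least the remaining sums $t_{23}+t_{24}$ and $t_{13}+t_{14}$, respectively. So the largest diagonal sum is unique, and $t$ is not exact. ∎

**Proof of Theorem 1.6.** Suppose (i) fails, so that $t^*$ has an odd ring $Q$. Use the instance on $t$ constructed from $Q$ in Lemma 2.4, and open all facilities outside $Q$. Since $Q$ avoids $F^*$, each customer outside $Q$ has a neighbor outside $Q$ or two neighbors on $Q$. It can therefore be fully served at no cost. So (UP) has the same nonintegral optimal value, and (ii) and (iii) fail.

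Suppose (i) holds, and fix $f,a,d$. If $v$ has a neighbor in $F^*$, let $p_v$ be the least cost of serving it from $F^*$. Otherwise let $p_v$ be an integer larger than $f_u+c_{uv}$ for some neighbor $u$. Apply Theorem 1.3 to this instance on $t^*$. An integral optimal solution pays no penalty of the second kind. Opening $F^*$ turns it into an integral solution to (UP), at extra cost $f(F^*)$.

Take an optimal solution to (PD), integral if $f$ and $c$ are, and extend $\beta$ by zeros. For each $u\in F^*$, choose a customer $v$ whose only neighbor is $u$, and add $f_u$ to both $\alpha_v$ and $\beta_{uv}$. The result is feasible for (UD), and its value has also grown by $f(F^*)$. Hence both solutions are optimal. ∎

**Proof of Theorem 1.7.** Combine Lemmas 2.4 and 2.8. ∎
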